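\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Product kernels are optimal up to an absolute constant among Chebyshev kernels for Lipschitz functions on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform approximation of Lipschitz functions on $[-1,1]^n$, with the Euclidean metric, by polynomials whose exponents lie in a finite downward closed set $\Lambda$. For every $n$ and every $\Lambda$, we prove that no kernel that is diagonal in the Chebyshev basis, non-negative or not, improves on the best product of univariate kernels by more than an absolute factor. If $\Lambda$ is logarithmically convex, which covers convex index sets and weighted hyperbolic crosses, then best polynomial approximation does not improve on it by more than an absolute factor either. For general $\Lambda$ this second statement fails: best approximation can beat all diagonal kernels by an arbitrarily large factor.
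\end{abstract}

\section{Introduction}

A standard way to approximate a continuous function on $\mathbf K=[-1,1]^n$ is to damp and truncate its Chebyshev expansion. Let $\mu$ be the Chebyshev probability measure on $\mathbf K$ and let $T_\alpha$ be the Chebyshev polynomials. Let $\Lambda\subset\mathbb N^n$ be a \emph{lower set}, that is, a finite non-empty set such that $\alpha\in\Lambda$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in\Lambda$. By a \emph{kernel on $\Lambda$} we always mean a function
\begin{equation}\label{kernel}
K(\x,\y)=\sum_{\alpha\in\Lambda}g_\alpha T_\alpha(\x)T_\alpha(\y),\qquad g_\alpha\in\mathbb R .
\end{equation}
It defines the operator $\mathcal Kf(\x)=\int f(\y)K(\x,\y)\dd\mu(\y)$, with values in $\Pi_\Lambda=\operatorname{span}\{\x^\alpha:\alpha\in\Lambda\}$. If $K\ge0$ and $g_0=1$, its \emph{resolution} is
\[
\sigma(K)=\Big(\iint\|\x-\y\|^2K(\x,\y)\dd\mu(\x)\dd\mu(\y)\Big)^{1/2}.
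\]

In one variable the kernel of least resolution is explicit. In several variables one may multiply univariate kernels, but this uses only a box inside $\Lambda$. Kirschner and de Klerk \cite{KdK} used semidefinite programming to compute kernels of given total degree that are better than such products, for $n\le4$. This raises the question of how much can be gained. The gain might grow with the dimension, or become large for other index sets, for signed kernels, or for methods that are not kernels at all. We answer this question up to absolute constants for kernels on all lower sets, and for arbitrary methods on logarithmically convex ones.

\subsection*{Outline and contributions}
Section~\ref{sec:upper} recalls the error bound for product kernels. In Section~\ref{sec:kernels} we prove a matching lower bound for all kernels on all lower sets, using a holomorphic family of test functions. In Section~\ref{sec:best} we prove the same lower bound for best approximation when $\Lambda$ is logarithmically convex. There we use error-correcting codes to construct two distant probability measures with equal moments. Section~\ref{sec:gap} shows that this second result does not extend to all lower sets.

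\subsection{Prior and related work}
For periodic functions of one variable, the sharp constant in Jackson's theorem is due to Favard, Akhiezer and Krein. See \cite{SUW} for this history and for the exact constants of the usual non-negative kernels, and \cite{WWAF} for applications. Multivariate Jackson theorems go back to Newman and Shapiro \cite{NS} and to Yudin \cite{Yu}, who built kernels from Dirichlet eigenfunctions. The continuous version of the least resolution problem is solved for balls and boxes, see \cite{GI}. Products of univariate kernels remain the usual tool on the hypercube, for example in moment matching \cite{MMRS} and in polynomial optimization \cite{GKV}.

We know of two general methods for lower bounds. The first compares $|\Lambda|$ with packing numbers \cite{Lo}. It gives the right order for total degree, so we claim no novelty in that case. It can be far off for other sets: for $(1+\alpha_1)(1+\alpha_2)^2\le r$ it gives $r^{-1/2}$, while the error has order $r^{-1/3}$. The second uses tensor products of finite differences. It shows for every lower set that products are optimal up to a factor $O(\sqrt n)$. Our lower bounds replace this factor by an absolute constant.

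This is not a formal property of product spaces. On $\{0,1\}^n$, the Krawtchouk kernels of degree $(1-\delta)n$ used in \cite{IVX} have squared resolution $O(\delta^2n)$ for fixed $\delta$ and large $n$. Dropping $\delta n$ variables only gives order $\delta n$.

Our proofs use Riesz products \cite{Zy}. In Section~\ref{sec:best} we also use the known link between secret sharing and lower bounds for approximation \cite{BIVW}. Lemma~\ref{lem:code} is a form of weighted ramp secret sharing, cf.\ \cite{BHS}. It is built from random linear codes and Shamir's scheme \cite{Sh}, and its division into levels resembles that of evolving schemes \cite{KNY,BO}. We prove the version we need in full.

\subsection{Notation}
We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm on $\mathbf K$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\Lip$ be the set of real functions on $\mathbf K$ with $|f(\x)-f(\y)|\le\|\x-\y\|$. Put
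\[
\kappa(\Lambda)=\inf_K\sup_{f\in\Lip}\|f-\mathcal Kf\|_\infty,\qquad
E(\Lambda)=\sup_{f\in\Lip}\inf_{p\in\Pi_\Lambda}\|f-p\|_\infty ,
\]
where $K$ runs over all kernels \eqref{kernel}. Clearly $E(\Lambda)\le\kappa(\Lambda)$. Let $\sigma(\Lambda)$ be the least resolution of a non-negative kernel on $\Lambda$ with $g_0=1$. We compare these quantities with
\[
\rho(\Lambda)=\min_{m\in\Lambda}\Big(\sum_{i=1}^n\frac1{(1+m_i)^2}\Big)^{1/2}.
\]

\subsection{Chebyshev polynomials}
We have $T_k(\cos\theta)=\cos k\theta$ and $T_\alpha(\x)=\prod_iT_{\alpha_i}(x_i)$. In every dimension, $\mu$ is the law of $(\cos\theta_i)_i$ for independent uniform angles. For a univariate polynomial $u$ write $\bar u=\int u\dd\mu$. Since $u(T_k)-\bar u$ is a combination of $T_k,T_{2k},\dots$, orthogonality gives
\begin{equation}\label{peel}
\int q\cdot u(T_k)\dd\mu=\bar u\int q\dd\mu\qquad\text{whenever }\deg q<k .
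\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:kernels}
There is an absolute constant $c>0$ such that, for every $n$ and every lower set $\Lambda\subset\mathbb N^n$,
\[
c\,\rho(\Lambda)\le\kappa(\Lambda)\le\sqrt2\,\sigma(\Lambda)\le\pi\rho(\Lambda).
\]
The bound $\pi\rho(\Lambda)$ is achieved by a product of univariate kernels.
\end{theorem}

Let $\mathcal H(\Lambda)$ be the convex hull of the points $\log(1+\alpha)$, $\alpha\in\Lambda$, with the logarithm taken in each coordinate. We call $\Lambda$ \emph{logarithmically convex} if it contains every $\alpha\in\mathbb N^n$ such that $\log(1+\alpha)\le t$ for some $t\in\mathcal H(\Lambda)$.

\begin{theorem}\label{thm:best}
There is an absolute constant $c>0$ such that, for every $n$ and every logarithmically convex lower set $\Lambda\subset\mathbb N^n$,
\[
c\,\rho(\Lambda)\le E(\Lambda)\le\pi\rho(\Lambda).
\]
Moreover, there are two probability measures on $\mathbf K$ that agree on $\Pi_\Lambda$ and are at $1$-Wasserstein distance at least $c\,\rho(\Lambda)$.
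\end{theorem}

The second statement shows that, in the worst case, no algorithm recovers a measure from these moments better than the product kernel does, up to an absolute factor.

\begin{example}
The lattice points of a bounded, convex, downward closed subset of $\mathbb R^n_+$ form a logarithmically convex set, by the inequality of arithmetic and geometric means. So do the solutions of $\sum_i\gamma_i(1+\alpha_i)^q\le r$ and of $\prod_i(1+\alpha_i)^{\gamma_i}\le r$, for positive $q$ and $\gamma_i$. Minimizing over real $m$ changes $\rho$ by a factor of at most $2$. Hence $E$, $\kappa$ and $\sigma$ are all within absolute factors of
\[
\frac{(\sum_i\gamma_i^{2/3})^{3/2}}{r+\sum_i\gamma_i}\qquad\text{for }\Lambda=\Big\{\sum_i\gamma_i\alpha_i\le r\Big\},
\]
and of
\[
\frac1r\prod_i\gamma_i^{-\gamma_i/2}\qquad\text{for }\Lambda=\Big\{\prod_i(1+\alpha_i)^{\gamma_i}\le r\Big\},\quad\sum_i\gamma_i=1,
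\]
provided that the displayed value is at most $1$.
\end{example}

\begin{theorem}\label{thm:gap}
For every $\varepsilon>0$ there are $n$ and a lower set $\Lambda\subset\mathbb N^n$ with $\rho(\Lambda)\ge1$ and $E(\Lambda)\le\varepsilon$. In particular, the ratio $\kappa(\Lambda)/E(\Lambda)$ is unbounded.
\end{theorem}

\section{The kernel polynomial method}\label{sec:upper}

For each $m\in\mathbb N$ there is a non-negative univariate kernel $J_m$ on $\{0,\dots,m\}$ with $g_0=1$ and
\[
\sigma(J_m)^2=1-\cos\frac{\pi}{m+2}\le\frac{\pi^2}{2(m+2)^2},
\]
see \cite{WWAF,KdK}. The next lemma is standard.

\begin{lemma}\label{lem:upper}
If $K\ge0$ is a kernel with $g_0=1$, then for every $\x\in\mathbf K$,
\[
\int\|\x-\y\|^2K(\x,\y)\dd\mu(\y)\le2\sigma(K)^2 .
\]
\end{lemma}
\begin{proof}
Let $\varphi$ have density $K(\mathbf 1,\cos\varphi)$ with respect to the uniform probability measure on $[-\pi,\pi]^n$. Then $\mathcal Kf(\cos\theta)=\mathbb Ef(\cos(\theta+\varphi))$, as one checks on $f=T_\alpha$. Now
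\[
(\cos\theta_i-\cos(\theta_i+\varphi_i))^2=2(1-\cos\varphi_i)\sin^2(\theta_i+\varphi_i/2),
\]
and the last factor is at most $1$ and has mean $1/2$ over $\theta_i$.
\end{proof}

By the Cauchy--Schwarz inequality, $\kappa(\Lambda)\le\sqrt2\,\sigma(\Lambda)$. For $m\in\Lambda$, the product $\prod_iJ_{m_i}(x_i,y_i)$ is a kernel on $\Lambda$ with squared resolution $\sum_i\sigma(J_{m_i})^2$. This proves the upper bounds in Theorems~\ref{thm:kernels} and~\ref{thm:best}.

\section{Comparison of arbitrary kernels with products}\label{sec:kernels}

The lower bound in Theorem~\ref{thm:kernels} already holds at the centre of the cube. It follows by applying the next result to $p=K(0,\cdot)$.

\begin{proposition}\label{prop:centre}
Let $p=\sum_{\alpha\in\Lambda}p_\alpha T_\alpha$ be real. If $|f(0)-\int fp\dd\mu|\le\varepsilon$ for all $f\in\Lip$, then $\varepsilon\ge c\,\rho(\Lambda)$.
\end{proposition}

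We test $p$ against product functions that depend on a complex parameter $\zeta$. Their Chebyshev coefficients decay like $\exp(-c\operatorname{Re}\zeta\sum_i(1+\alpha_i)^{-2})$, and on a suitable vertical line their Lipschitz constants are bounded independently of $n$.

\subsection{Construction of the test functions}
Fix $N\ge2$ so large that $V(t)=1-(1-t^4)^N$ has mean $\bar V\ge2/3$. On $[-1,1]$ we have
\begin{equation}\label{V}
t^4\le V(t)\le1,\qquad |V'(t)|\le8N\,V(t)^{3/4}(1-t^2).
\end{equation}
Put $R=8N+1$ and $\beta=1/\bar V-1\in(0,\frac12]$. For $|z|<1$ define
\[
b(z)=\frac{z-\beta}{1-\beta z},\qquad u_z(t)=1-V(t)+b(z)V(t).
\]
We have the identities
\[
1-b(z)=\frac{(1+\beta)(1-z)}{1-\beta z},\qquad
1-|b(z)|^2=\frac{(1-\beta^2)(1-|z|^2)}{|1-\beta z|^2},\qquad
\bar u_z=\frac{(1-\beta)z}{1-\beta z}.
\]
They imply
\begin{equation}\label{u}
|1-b(z)|\le3|1-z|,\qquad |u_z(t)|\le1-\tfrac16(1-|z|)V(t),\qquad|\bar u_z|\le|z| .
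\end{equation}

Given $a>0$ and $L\in\mathbb N$, let $\eta=\min(1,a)$. For $\operatorname{Re}\zeta>0$ put
\begin{equation}\label{h}
h_\zeta(y)=(1-\eta y^2)\prod_{\ell=0}^Lu_{z_\ell}\big(T_{R^\ell}(y)\big),\qquad z_\ell=\exp(-\zeta R^{-2\ell}),
\end{equation}
and $H_\zeta(\y)=\prod_ih_\zeta(y_i)$. Since $R$ is odd, $H_\zeta(0)=1$.

\begin{lemma}\label{lem:coeff}
If $2(k+2)\le R^L$, then
\[
\Big|\int T_kh_\zeta\dd\mu\Big|\le\exp\Big(-\frac{\operatorname{Re}\zeta}{16R^2(k+1)^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $\ell$ be least with $R^\ell\ge2(k+2)$, so that $R^\ell\le4R(k+1)$. For $j\ge\ell$, the product of $(1-\eta y^2)T_k$ and the factors of index less than $j$ has degree at most
\[
k+2+4N\frac{R^j-1}{R-1}<R^j .
\]
By \eqref{peel} we may replace the factors of index $L,L-1,\dots,\ell$ by their means, one after the other. All factors have modulus at most $1$. So the integral has modulus at most $|\bar u_{z_\ell}|\le|z_\ell|$.
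\end{proof}

\begin{lemma}\label{lem:lip}
If $\operatorname{Re}\zeta=a$, then $\|\nabla H_\zeta\|\le C|\zeta|/\sqrt a$ on $\mathbf K$.
\end{lemma}
\begin{proof}
Put $r_\ell=\min(R^{-\ell},a^{-1/2})$. Then $\eta=ar_0^2$ and
\[
|1-z_\ell|\le|\zeta|\int_0^{R^{-2\ell}}e^{-at}\dd t\le|\zeta|r_\ell^2,\qquad 1-|z_\ell|\ge\tfrac12ar_\ell^2 .
\]
For $|y|<1$ let $V_\ell=V(T_{R^\ell}(y))$ and
\[
M=M(y)=\max\big\{r_0|y|,\ \max_\ell r_\ell V_\ell^{1/2}\big\}.
\]
By \eqref{u}, the factors in \eqref{h} have modulus at most $\exp(-ar_0^2y^2)$ and $\exp(-ar_\ell^2V_\ell/12)$ respectively. All these exponents lie in $[-1,0]$. Hence
\begin{equation}\label{hbound}
|h_\zeta(y)|\le e^{-aM^2/12},
\end{equation}
and omitting at most two factors costs at most a factor $e^2$ in this bound.

We claim that
\begin{equation}\label{claim}
(1-\eta y^2)\,S\le CM,\qquad\text{where }S=\sum_\ell r_\ell^2\Big|\frac{\mathrm dV_\ell}{\mathrm dy}\Big| .
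\end{equation}
Let $\delta=\sqrt{1-y^2}$. We have $|T_k'|=k\sqrt{1-T_k^2}/\delta$ and $\sqrt{1-T_k^2}\le\min(1,k\delta)$. So \eqref{V} gives
\[
S\le\frac{8N}\delta\sum_\ell R^\ell r_\ell^2V_\ell^{3/4}\min(1,R^\ell\delta)^3 .
\]
Here $R^\ell r_\ell^2V_\ell^{3/4}\le\min(R^{-\ell},R^{\ell/2}M^{3/2})$. Splitting the sum at $R^\ell=1/M$ gives $S\le CM/\delta$. Using only the bound $R^{-\ell}$ and splitting at $R^\ell=1/\delta$ gives $S\le C$.

The first estimate proves \eqref{claim} if $|y|\le1/2$. It also does so if $a\ge1$, because then $1-\eta y^2=\delta^2$. In the remaining case $r_0=1$ and $M\ge1/2$, and the second estimate applies.

The derivative of $1-\eta y^2$ has modulus $2ar_0^2|y|\le2|\zeta|M$. The product rule, \eqref{u} and \eqref{claim} now give
\[
|h_\zeta'(y)|\le C|\zeta|Me^{-aM^2/12}.
\]
With \eqref{hbound} and $Z=\sum_iM(y_i)^2$ we obtain
\[
\|\nabla H_\zeta(\y)\|\le C|\zeta|\sqrt Z\,e^{-aZ/12}\le C|\zeta|/\sqrt a .
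\]
The bound extends to the boundary of $\mathbf K$ by continuity.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Proposition~\ref{prop:centre}]
Put $\tau=\rho(\Lambda)^2/(16R^2)$ and $a=1/\tau$. Take $L$ so large that Lemma~\ref{lem:coeff} applies to all entries of all $\alpha\in\Lambda$. The function
\[
F(\zeta)=\int H_\zeta\,p\dd\mu
\]
is holomorphic for $\operatorname{Re}\zeta>0$. By Lemma~\ref{lem:coeff} and the definition of $\rho(\Lambda)$, we have $|e^{\tau\zeta}F(\zeta)|\le\sum_\alpha|p_\alpha|$ there. Consequently
\[
\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=a}\frac{e^{\tau\zeta}F(\zeta)}{\zeta^3}\dd\zeta=0,
\qquad\text{whereas}\qquad
\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=a}\frac{e^{\tau\zeta}}{\zeta^3}\dd\zeta=\frac{\tau^2}2 .
\]
The first identity follows by moving the line to the right, and the second by moving it to the left.

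Apply the hypothesis to the real parts of unimodular multiples of $H_\zeta$. Lemma~\ref{lem:lip} gives $|1-F(\zeta)|\le C\varepsilon|\zeta|/\sqrt a$ on the line of integration. Subtracting the two identities, we find
\[
\frac{\tau^2}2\le\frac{C\varepsilon}{\sqrt a}\int_{\mathbb R}\frac{\mathrm dt}{a^2+t^2}=\pi C\varepsilon\,\tau^{3/2}.
\]
Thus $\varepsilon\ge c\sqrt\tau$. This also completes the proof of Theorem~\ref{thm:kernels}.
\end{proof}

\section{Comparison of best approximation with products}\label{sec:best}

To prove Theorem~\ref{thm:best} we encode one bit in a random point of $\mathbf K$. The moments indexed by $\Lambda$ will not depend on the bit, while typical encodings of $0$ and $1$ will be far apart.

\subsection{A code for arbitrary weights}
For positive weights $(w_i)_{i\in I}$ write $w(S)=\sum_{i\in S}w_i$. The point of the next lemma is that neither the alphabet nor $\delta_s$ depends on the weights or on $|I|$.

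\begin{lemma}\label{lem:code}
Let $s\ge1$ be an integer, $b=4s+28$ and $\delta_s=2^{-(2s+10)^2}$. Let $I$ be finite, with $2^{-s}\le w(I)\le1$. There are an $\mathbb F_2$-subspace $\mathcal C\subset(\mathbb F_2^b)^I$ and a linear map $\phi:\mathcal C\to\mathbb F_2$ such that:
\begin{enumerate}
\item[(i)] every $S\subset I$ with $w(S)\ge2^{-s}$ contains the support of a word with $\phi=1$;
\item[(ii)] the support of every word with $\phi=1$ has weight at least $\delta_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=2^{-s-3}$, $k_0=2s+10$ and $\ell_k=2^{k(k+1)/2}$.

\emph{Blocks.} Call $i$ heavy if $w_i>2^{-k_0^2}=\delta_s$. Sort the other positions into classes $\{i:2^{-j-1}<w_i\le2^{-j}\}$, $j\ge k_0^2$. Give class $j$ the level $k=\lfloor\sqrt j\rfloor$, and cut it into blocks of size $d=2^{j-k}$ and a remainder of size less than $d$. A block of level $k$ has weight in $(2^{-k-1},2^{-k}]$. Hence
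\begin{equation}\label{count}
\sum_k2^{-k}\,\#\{\text{blocks of level }k\}\le2 .
\end{equation}
The remainders have total weight at most
\[
\sum_{k\ge k_0}(2k+1)2^{-k}=(4k_0+6)2^{-k_0}\le2^{-s-2}.
\]
Words of $\mathcal C$ will vanish on the remainders and be unrestricted at heavy positions.

\emph{Block symbols.} Consider a block of level $k$ and size $d$, and put $h=\gamma d$. This is a power of two, and $h\ge2^{k^2-k-s-3}\ge\ell_k$. Choose a uniformly random linear map $(\mathbb F_2^b)^d\to\mathbb F_2^{bh/2}$. Call its last $\ell_k$ bits the \emph{symbol} of the block, and the other bits its \emph{checks}. We want the following two properties.
\begin{enumerate}
\item[(a)] The restriction of the map to any $h$ positions is onto.
\item[(b)] Every non-zero word with zero checks has more than $h/8$ non-zero positions.
\end{enumerate}
For a given set of $h$ positions, (a) fails with probability at most $2^{-bh/2}$. A given set of $h/8$ positions supports a counterexample to (b) with probability at most $2^{bh/8+\ell_k-bh/2}\le2^{-bh/4}$. There are at most $(e/\gamma)^h$ sets of either size, and $2^{-b/4}=\gamma/16$. The total failure probability is therefore at most $2(e/16)^h<1$. Fix a map with both properties, and require the checks to vanish on $\mathcal C$.

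\emph{Carries.} Let $k_1\ge k_0$ be at least the level of every block. For $k=k_1,k_1-1,\dots,k_0-1$ we define a list $Y_k$ of symbols of $\ell_k$ bits each. It consists of the block symbols of level $k$ and, if $k<k_1$, of $2^{k+1}$ \emph{carries} computed from $Y_{k+1}$. By \eqref{count}, $Y_k$ has at most $2^{k+2}$ entries.

To define the carries, note that $\ell_{k+1}=2^{k+1}\ell_k$. View the $v$-th entry of $Y_{k+1}$ as a vector $(y_{v,t})_{1\le t\le2^{k+1}}$ over the field with $2^{\ell_k}$ elements. Choose distinct elements $\lambda_v$ of this field, which is possible since $\ell_k\ge k+3$. For each $t$ we require
\begin{equation}\label{carry}
\sum_v\lambda_v^qy_{v,t}=0\quad(0\le q\le2t-2),\qquad\text{and define}\quad z_t=\sum_v\lambda_v^{2t-1}y_{v,t}.
\end{equation}
The $z_t$ are the carries in $Y_k$. Vandermonde matrices are invertible, so $z_t\ne0$ forces $y_{v,t}\neq0$ for at least $2t$ indices $v$. Conversely, any $2t$ indices support a solution of \eqref{carry} with any prescribed $z_t$.

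Let $\mathcal C$ be defined by all these linear conditions. Let $\phi$ be the first bit of the carry $z_1$ in $Y_{k_0-1}$, plus the sum of the first bits at the heavy positions.

\emph{Proof of (ii).} A word that is non-zero at a heavy position has weight more than $\delta_s$. For any other word with $\phi=1$, let $n_k$ be the number of non-zero entries of $Y_k$, and let $B_k$ be the number of non-zero block symbols of level $k$. If $q$ carries in a list are non-zero, then one of them has index at least $q$. Hence $n_k\le B_k+n_{k+1}/2$, with $n_{k_1+1}=0$. Also $n_{k_0}\ge2$. It follows that $\sum_k2^{-k}B_k\ge2^{1-k_0}$.

By (b), each non-zero block symbol of level $k$ accounts for weight at least $\gamma2^{-k}/16$. So the word has weight at least $\gamma2^{-k_0}/8\ge\delta_s$.

\emph{Proof of (i).} We may assume that $S$ has no heavy position. Let $A_k$ be the number of blocks of level $k$ in which $S$ occupies at least a fraction $\gamma$ of the positions. The other blocks contain weight at most $2\gamma=2^{-s-2}$ of $S$. After discarding the remainders as well, we get $\sum_k2^{-k}A_k\ge2^{-s-1}$.

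Put $f_{k_1+1}=0$ and $f_k=A_k+\lfloor f_{k+1}/2\rfloor$. By \eqref{count}, $f_k\le2^{k+1}$. We claim that there is a set of $f_k$ entries of $Y_k$ that can be given arbitrary values, with all other entries zero, by a word supported in $S$ that satisfies the conditions used to define $Y_k$.

This follows by downward induction. Property (a) handles the $A_k$ block symbols. The converse statement after \eqref{carry} handles the first $\lfloor f_{k+1}/2\rfloor$ carries, and for the other $t$ we take all $y_{v,t}=0$. Finally,
\[
2^{-k_0}f_{k_0}\ge\sum_k2^{-k}A_k-2^{-k_0}\ge2^{-s-1}-2^{-k_0},
\]
so $f_{k_0}\ge2$. Hence the carry $z_1$ in $Y_{k_0-1}$ can be given any value.
\end{proof}

\subsection{Choice of the frequencies}
For $s\ge1$ put
\[
Q_s=2^{4s+28},\qquad\varepsilon_s=2^{-s}\delta_s/40,\qquad d_s=20Q_s/\varepsilon_s .
\]
The logarithms of these numbers are $O(s^2)$. We can therefore fix a positive integer $A$ such that $D_s=As^3$ satisfies, for all $s\geq1$,
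\begin{equation}\label{D}
2^{D_s-D_{s-1}}\ge4(d_s+2),\qquad 2^{D_s}\varepsilon_s\sqrt{\delta_s/2}\ge48Q_s .
\end{equation}
Next fix $B$ with
\begin{equation}\label{B}
\log_2B>1+D_1+\sum_{s\ge1}2^{-s}D_{s+1}.
\end{equation}
Both $A$ and $B$ are absolute constants.

Let $t^*$ minimize $\sum_ie^{-2t_i}$ over $\mathcal H(\Lambda)$, and let $\rho_*^2$ be the minimum. Put $m_i=e^{t_i^*}\ge1$ and $w_i=(\rho_*m_i)^{-2}$, so that $\sum_iw_i=1$. By logarithmic convexity, $(\lfloor m_i\rfloor-1)_i\in\Lambda$. Hence
\begin{equation}\label{rho}
\rho(\Lambda)\le2\rho_* .
\end{equation}
The first-order condition at $t^*$ reads
\begin{equation}\label{opt}
\sum_iw_i\log\frac{m_i}{1+\alpha_i}\ge0\qquad(\alpha\in\Lambda).
\end{equation}

Let $M_i$ be the power of two in $[Bm_i,2Bm_i)$. Define
\[
k_{i,s}=2^{-D_s}M_i,\qquad I_s=\{i:k_{i,s}\ge1\}.
\]
For $i\in I_s$ the number $k_{i,s}$ is an integer power of two. By \eqref{D},
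\begin{equation}\label{lac}
\sum_{s'>s}(d_{s'}+2)k_{i,s'}\le k_{i,s}/2 .
\end{equation}

\begin{lemma}\label{lem:miss}
For every $\alpha\in\Lambda$ there is $s\ge1$ such that the set $\{i:1+\alpha_i<k_{i,s}/2\}\subset I_s$ has weight at least $2^{-s}$.
\end{lemma}
\begin{proof}
Put $\xi_i=\log_2\big(M_i/(2+2\alpha_i)\big)$. The set in question is $\{i:\xi_i>D_s\}$. By \eqref{opt}, $\sum_iw_i\xi_i\ge\log_2B-1$. On the other hand,
\[
\xi_i\le D_1+\sum_{s\ge1}D_{s+1}\mathbf 1[\xi_i>D_s].
\]
If each set had weight less than $2^{-s}$, averaging over $i$ would contradict \eqref{B}.
\end{proof}

\subsection{Two measures with equal moments}
\begin{proof}[Proof of Theorem~\ref{thm:best}]
Call $s$ active if $w(I_s)\ge2^{-s}$. There are finitely many active $s$, and at least one by Lemma~\ref{lem:miss}. For each of them take $(\mathcal C_s,\phi_s)$ from Lemma~\ref{lem:code}, applied to $I_s$. Label $Q_s$ points of $[-\frac12,\frac12]$, spaced $1/Q_s$ apart, by the letters of the alphabet of $\mathcal C_s$.

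For $e\in\mathbb F_2$, choose words $c^{(s)}\in\mathcal C_s$ uniformly, subject to $\sum_s\phi_s(c^{(s)})=e$. Let $a_{i,s}$ be the point labelled by $c_i^{(s)}$. Given the words, let $X_1,\dots,X_n$ be independent, where $X_i$ has the $\mu$-density
\[
p_i(x)=\prod_{s\text{ active},\ i\in I_s}J_{d_s}\big(a_{i,s},T_{k_{i,s}}(x)\big).
\]
This function is non-negative. It has integral $1$, because \eqref{peel} and \eqref{lac} allow us to replace the factors by their means, starting with the highest frequency. Let $\nu_e$ be the law of $(X_1,\dots,X_n)$.

\emph{The moments agree.} Fix $\alpha\in\Lambda$, and take $s$ and the set $S$ from Lemma~\ref{lem:miss}. This $s$ is active. For $i\in S$ we have $\alpha_i<k_{i,s}/2$. So \eqref{peel} and \eqref{lac} remove all factors of index at most $s$ from $\int T_{\alpha_i}p_i\dd\mu$. In particular, this integral does not depend on $c_i^{(s)}$.

By Lemma~\ref{lem:code}(i), some word with $\phi_s=1$ is supported in $S$. Adding it to $c^{(s)}$ is a bijection between the choices for $e=0$ and for $e=1$, and it preserves the conditional mean of $T_\alpha(X)$. Thus $\nu_0$ and $\nu_1$ agree on $\Pi_\Lambda$.

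\emph{Most letters can be read off.} Given the words and a point $\x$, call $i\in I_s$ \emph{$s$-good} if
\[
|T_{k_{i,s}}(x_i)-a_{i,s}|\le\frac1{3Q_s}\qquad\text{and}\qquad\sqrt{1-x_i^2}\ge\frac{\varepsilon_s}8 .
\]
By \eqref{peel}, \eqref{lac} and Lemma~\ref{lem:upper}, conditionally on the words,
\[
\mathbb E\big(T_{k_{i,s}}(X_i)-a_{i,s}\big)^2=\int(t-a_{i,s})^2J_{d_s}(a_{i,s},t)\dd\mu(t)\le\frac{\pi^2}{d_s^2}.
\]
So the first condition fails with probability at most $9\pi^2Q_s^2/d_s^2\le\varepsilon_s/4$.

For the second condition, let $k=k_{i,s'}$, with $s'\ge s$, be the lowest frequency in $p_i$. It divides the other frequencies, so $p_i$ is a function of $T_k$. Given $T_k(X_i)=t\in(-1,1)$, the angle $\arccos X_i$ is therefore uniform on the $k$ solutions of $\cos k\theta=t$ in $[0,\pi]$. There is one solution in each interval $[j\pi/k,(j+1)\pi/k]$.

By the previous estimate for $s'$, we have $|t|\le1/\sqrt2$ except with probability $\varepsilon_{s'}/4\le\varepsilon_s/4$. In that case each solution is at least $\pi/(4k)$ away from the ends of its interval. Hence, for any $\eta>0$, a fraction at most $8\eta/\pi$ of the solutions lie within $\eta$ of $\{0,\pi\}$. Taking $\eta=\pi\varepsilon_s/16$, we see that the second condition fails with probability at most $3\varepsilon_s/4$.

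So $i$ fails to be $s$-good with probability at most $\varepsilon_s$. Let $G_e$ be the set of $\x\in\mathbf K$ for which some choice of words with $\sum_s\phi_s(c^{(s)})=e$ has the following property: for every active $s$, the $i\in I_s$ that are not $s$-good have weight less than $\delta_s/4$. By Markov's inequality,
\[
\nu_e(G_e)\ge1-\sum_s4\varepsilon_s/\delta_s\ge9/10 .
\]

\emph{The sets $G_0$ and $G_1$ are far apart.} Let $\x\in G_0$ and $\x'\in G_1$. For some $s$ their words have different values of $\phi_s$. By Lemma~\ref{lem:code}(ii), there is a set of weight at least $\delta_s/2$ of indices $i$ at which the letters differ and which are $s$-good for both points.

For such $i$, the values of $T_{k_{i,s}}$ at $x_i$ and $x_i'$ differ by at least $1/(3Q_s)$. Between these points, $|T'_{k_{i,s}}|\le8k_{i,s}/\varepsilon_s$. Hence
\[
|x_i-x_i'|\ge\frac{\varepsilon_s}{24Q_sk_{i,s}}\ge\frac{2^{D_s}\varepsilon_s}{48Q_s}\cdot\frac{\rho_*\sqrt{w_i}}B .
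\]
Summing the squares and using \eqref{D}, we obtain $\|\x-\x'\|\ge\rho_*/B$.

The function $f=\min\{\operatorname{dist}(\cdot,G_0),\rho_*/B\}$ belongs to $\Lip$. For every $p\in\Pi_\Lambda$ it satisfies
\[
2\|f-p\|_\infty\ge\int f\dd\nu_1-\int f\dd\nu_0\ge\frac{4\rho_*}{5B}.
\]
Together with \eqref{rho}, this proves both statements.
\end{proof}

\section{Lower sets on which all kernels are far from optimal}\label{sec:gap}

Near the upper end of the support of any measure, polynomials of suitable degree $k$ can localize at a scale much smaller than $1/k$. We first prove this, and then apply it to the empirical distribution of the coordinates of $\x$.

\begin{lemma}\label{lem:edge}
Let $\nu$ be a probability measure on $[-1,1]$ and let $\varepsilon>0$. There are $k\in\mathbb N$, $y\in[-1,1]$ and a non-negative polynomial $q$ of degree at most $k$ such that
\begin{equation}\label{edge}
(k+1)^2\int(x-y)^2q\dd\nu<\varepsilon^2\int q\dd\nu .
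\end{equation}
\end{lemma}
\begin{proof}
If $\nu$ has finite support, take an atom $y$ and the square of its Lagrange polynomial. Otherwise let $\lambda_j$ be the largest node of the $j$-point Gauss rule for $\nu$. These numbers increase and are at most $1$, so $\Delta_j=\lambda_{3j}-\lambda_j\to0$.

Let $v$, of degree $j-1$, vanish at the other nodes of this rule and satisfy $\int v^2\dd\nu=1$. Then $\int xv^2\dd\nu=\lambda_j$. Let $\nu'$ be the $3j$-point Gauss rule, which is exact up to degree $6j-1$. On its support we may write $x=\lambda_{3j}-1+\cos\theta$. Since $\sin^2\theta\le2(\lambda_{3j}-x)$, we have
\[
\int v^2\sin^2\theta\dd\nu'\le2\Delta_j .
\]

Let $\Phi\ge0$ be the Fej\'er kernel of degree $j$, scaled so that $\int_{-\pi}^\pi\Phi^2=1$. The bound $\Phi(t)\le C\sqrt j\min(1,(jt)^{-2})$ on $[-\pi,\pi]$ gives $\int t^2\Phi^2\le Cj^{-2}$ and $\int t^4\Phi^2\le Cj^{-3}$. The function $r_\varphi=\Phi(\theta-\varphi)+\Phi(\theta+\varphi)$ is a polynomial of degree at most $j$ in $x$. Using $|\cos\theta-\cos(\theta+t)|\le|t\sin\theta|+t^2/2$, we get
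\[
\int_{-\pi}^\pi r_\varphi^2\dd\varphi\ge2,\qquad
\int_{-\pi}^\pi(\cos\theta-\cos\varphi)^2r_\varphi^2\dd\varphi\le\frac C{j^2}\Big(\sin^2\theta+\frac1j\Big).
\]
Integrate both inequalities against $v^2\nu'$. It follows that for some $\varphi$, the polynomial $q=v^2r_\varphi^2$ and the point $y=\lambda_{3j}-1+\cos\varphi$ satisfy
\[
\int(x-y)^2q\dd\nu'<\frac C{j^2}\Big(\Delta_j+\frac1j\Big)\int q\dd\nu' .
\]
The integrands have degree at most $4j$, so we may replace $\nu'$ by $\nu$. Replacing $y$ by $\max(y,-1)$ does not increase the left side. Now take $k=4j$ with $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For fixed $(k,y,q)$, condition \eqref{edge} is open in $\nu$ for the weak topology. By compactness, finitely many triples $(k_l,y_l,q_l)$ suffice for all $\nu$. Put $N_l=(k_l+1)^2$, $a_l(\nu)=\int q_l\dd\nu$, and
\[
\psi_l(\nu)=\max\Big\{0,\int\big(\varepsilon^2-N_l(x-y_l)^2\big)q_l\dd\nu\Big\},\qquad
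\chi_l=\frac{\psi_l}{\sum_{l'}\psi_{l'}a_{l'}^{N_{l'}}}.
\]
The denominator is continuous and positive, hence bounded away from zero. So each $\chi_l$ is a bounded Lipschitz function of finitely many moments of $\nu$, and $\sum_l\chi_la_l^{N_l}=1$. None of these objects depends on $n$.

Let $n>\max_lN_l$ and $f\in\Lip$. Subtracting a constant, we may assume $f(0)=0$, so that $|f|\le\sqrt n$. Let $\nu_{\x}$ be the empirical measure of the coordinates of $\x$, and let $\nu_{\x,S}$ be that of the coordinates outside $S$. Let $\x^{S,l}$ be obtained from $\x$ by setting the coordinates in $S$ equal to $y_l$. Define
\begin{equation}\label{g}
g(\x)=\sum_l\binom n{N_l}^{-1}\sum_{|S|=N_l}\Big(\prod_{i\in S}q_l(x_i)\Big)\,\chi_l(\nu_{\x,S})\,f(\x^{S,l}).
\end{equation}

To estimate $g(\x)$, we make two changes. We replace $\nu_{\x,S}$ by $\nu_{\x}$, which alters $\chi_l$ by $O(1/n)$. We also sample the $N_l$ indices with replacement, which matters only on an event of probability $O(1/n)$. The total change is $O(n^{-1/2})$, with a constant that depends only on $\varepsilon$.

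After these changes, the weights of the values $f(\x^{S,l})$ are non-negative and sum to $\sum_l\chi_la_l^{N_l}=1$. With respect to these weights, the mean of $\|\x^{S,l}-\x\|^2$ is at most
\[
\sum_l\chi_l(\nu_{\x})\,a_l(\nu_{\x})^{N_l-1}N_l\int(x-y_l)^2q_l\dd\nu_{\x}\le\varepsilon^2,
\]
since \eqref{edge} holds whenever $\chi_l>0$. We can therefore fix $n$ so that $\|f-g\|_\infty\le2\varepsilon$ for all such $f$.

In \eqref{g}, the factor $\chi_l(\nu_{\x,S})f(\x^{S,l})$ depends only on the variables outside $S$. Its Lipschitz constant is bounded independently of $f$. Apply to it the product kernel of degree $M$ in each of these variables. For a sufficiently large $M\ge\max_lk_l$, independent of $f$, this changes $g$ by at most $\varepsilon$. The result lies in $\Pi_\Lambda$, where
\[
\Lambda=\big\{\alpha\in\{0,\dots,M\}^n:\ \text{for some $l$, at least $N_l$ entries of $\alpha$ are at most }k_l\big\}.
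\]
This is a lower set with $E(\Lambda)\le3\varepsilon$. Since $N_l=(k_l+1)^2$, it has $\rho(\Lambda)\ge1$. As $\varepsilon$ was arbitrary, the first statement follows. The second follows from Theorem~\ref{thm:kernels}.
\end{proof}

The approximation constructed here is linear in $f$. So the diagonal form \eqref{kernel} in Theorem~\ref{thm:kernels} cannot be replaced by linearity alone.

\section{Concluding remarks}

On every lower set, the least resolution and the least worst-case Lipschitz error of a kernel \eqref{kernel} are determined, up to absolute factors, by the best box in the set. Optimizing the coefficients, as in \cite{KdK}, can therefore gain only a bounded factor over the best product, whatever the dimension. On logarithmically convex sets the same is true of every approximation from $\Pi_\Lambda$.

We have not optimized the constants. The one obtained in Theorem~\ref{thm:best} is very small, so our results do not rule out gains that matter in practice. They also give no closed form for the optimal kernels. It would be interesting to find the best constant in Theorem~\ref{thm:kernels}, and to determine how fast the largest ratio $\kappa(\Lambda)/E(\Lambda)$ grows with $n$. It is $O(\sqrt n)$, and by Theorem~\ref{thm:gap} it is unbounded.

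\begin{thebibliography}{99}
\bibitem{BO} A. Beimel and H. Othman. Evolving ramp secret-sharing schemes. In \emph{Security and Cryptography for Networks}, 2018.
\bibitem{BHS} F. Benhamouda, S. Halevi and L. Stambler. Weighted secret sharing from wiretap channels. In \emph{Information-Theoretic Cryptography}, 2023.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.
\bibitem{GI} D. V. Gorbachev and V. I. Ivanov. Bohman extremal problem for the Dunkl transform. \emph{Proc. Steklov Inst. Math.} 297, suppl. 1 (2017), 88--96.
\bibitem{GKV} S. Gribling, E. de Klerk and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.
\bibitem{IVX} P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949.
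\bibitem{KdK} F. Kirschner and E. de Klerk. Construction of multivariate polynomial approximation kernels via semidefinite programming. arXiv:2203.05892.
\bibitem{KNY} I. Komargodski, M. Naor and E. Yogev. How to share a secret, infinitely. In \emph{Theory of Cryptography}, 2016.
\bibitem{Lo} G. G. Lorentz. Lower bounds for the degree of approximation. \emph{Trans. Amer. Math. Soc.} 97 (1960), 25--34.
\bibitem{MMRS} C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
\bibitem{NS} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.
\bibitem{SUW} R. Shah, J. Urschel and N. West. What is Jackson's constant? arXiv:2607.23375.
\bibitem{Sh} A. Shamir. How to share a secret. \emph{Comm. ACM} 22 (1979), 612--613.
\bibitem{WWAF} A. Wei{\ss}e, G. Wellein, A. Alvermann and H. Fehske. The kernel polynomial method. \emph{Rev. Mod. Phys.} 78 (2006), 275--306.
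\bibitem{Yu} V. A. Yudin. The multidimensional Jackson theorem. \emph{Math. Notes} 20 (1976), 801--804.
\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
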